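\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Or}{\mathrm{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Rotation Synchronization without Lifting:\\ Benign Landscapes on Strong Expanders and Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

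\begin{document}
\maketitle

\begin{abstract}
We study least-squares synchronization of $n$ rotations, posed directly on $\SO(d)^n$ with no relaxation or lifting. Suppose the nontrivial eigenvalues of the random walk on the measurement graph have modulus at most $1/25$. We prove that, for exact measurements, every second-order critical point is the ground truth up to a global rotation. This holds for every $d\ge2$ and every set of anchors. In particular, the probability that an Erd\H{o}s--R\'enyi graph is connected and yet has a spurious local minimum tends to zero, a statement previously known for the circle, $d=2$. For independent multiplicative noise with mean $\mu I$, $\mu>0$, we show that the least-squares estimator is, with high probability, the only second-order critical point up to a global rotation once the edge probability satisfies $np\mu^2\ge Cd^2\log(nd)$. For a general quadratic cost with an exact semidefinite certificate, a condition number of at most $1+1/(500d)$ suffices, and the order $1/d$ is optimal. Finally, on any orbit of a compact group of orthogonal maps, all sufficiently strong expanders are free of spurious second-order critical points if and only if all vertex-weighted complete graphs are.
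\end{abstract}

\section{Introduction}
Recovering rotations from their pairwise ratios is a standard application of optimization on manifolds. There are unknown rotations $Z_1,\dots,Z_n\in\SO(d)$, and each edge of a graph with weights $w_{ij}$ carries a measurement $Y_{ij}=Y_{ji}^T$ of $Z_iZ_j^T$. The rotations in a possibly empty set $\A$ of anchors are known. With $|\cdot|$ the Frobenius norm, the least-squares problem is
\begin{subequations}\label{eq:ls}
\begin{align}
&\min_{R\in\SO(d)^n}\ \sum_{i<j}w_{ij}\,|R_i-Y_{ij}R_j|^2,\\
&\text{subject to } R_i=Z_i,\quad i\in\A .
\end{align}
\end{subequations}

Khuzani and Li \cite{KL} apply a Riemannian primal-dual method to the expected value of this loss, with $d=3$. They use an Erd\H{o}s--R\'enyi graph with $n=100$ and $p=0.05$, which is barely above the connectivity threshold $\log n/n$, and they observe convergence to the truth. Their theorems do not explain this, since they assume geodesic convexity, and on a closed connected manifold only constants have that property. There is also a topological obstruction. The group $\SO(d)$ is not simply connected, and on a long cycle, rotations spread along a noncontractible closed geodesic can form a spurious local minimum even without noise \cite{Markdahl}.

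For $d\ge3$, guarantees of global optimality on sparse graphs therefore rely on (\textit{i}) a semidefinite relaxation, (\textit{ii}) a lift to a larger manifold, (\textit{iii}) a good initial point, or (\textit{iv}) a modified loss. We show that on strong expanders and on random graphs, under the noise conditions stated below, problem \eqref{eq:ls} itself has no spurious local minima.

\subsection{Contributions}
Let $\alpha(G)$ be the largest modulus of a nontrivial eigenvalue of the random walk on the graph $G$.

First, if $\alpha(G)\le1/25$ and the measurements are exact, every second-order critical point of \eqref{eq:ls} is a global minimum (Theorem~\ref{thm:main} and Corollary~\ref{cor:exact}). The same holds for the expected loss of \cite{KL} when the noise has mean $\mu I$ with $\mu>0$. The constant does not depend on $d$, $n$ or the anchors. For these losses, the threshold for a benign landscape on Erd\H{o}s--R\'enyi graphs is thus the connectivity threshold, and random regular graphs of large constant degree are benign as well.

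Next, we treat a single set of noisy measurements. If $\alpha(G)\le1/25$ and the noise is small in operator norm, every second-order critical point is close to the truth (Corollary~\ref{cor:approx}). On $G(n,p)$, with independent multiplicative noise of mean $\mu I$ and $np\mu^2\ge Cd^2\log(nd)$, there is with high probability only one such point up to a global rotation (Theorem~\ref{thm:random}). The underlying deterministic criterion is a condition number of $1+c/d$, and we show that this dependence on $d$ cannot be improved (Theorem~\ref{thm:cond}).

Lastly, we prove a transfer principle for exact measurements on any orbit of a compact group of orthogonal maps. All sufficiently strong expanders are benign if and only if all vertex-weighted complete graphs are (Theorem~\ref{thm:transfer}). This applies to unitary groups, Grassmannians and connected Stiefel manifolds, with an expansion constant that depends on the manifold.

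\subsection{Previous Works}
The closest results fall into three groups.
\begin{itemize}
\item \textit{The circle.} For $d=2$ and exact data, \eqref{eq:ls} is the energy of the Kuramoto model. Ling, Xu and Bandeira \cite{LXB} raised the question of its landscape on sparse random graphs. Abdalla et al.\ \cite{ABKSST} proved that it is benign on strong expanders and above the connectivity threshold; see also \cite{JMS,McRae}. Some quantitative expansion is needed, since random $3$-regular graphs are not benign \cite{CGM}.

\item \textit{Relaxations and lifts.} Certifiable solvers replace each rotation by a $d\times r$ matrix with orthonormal rows, or by a larger rotation \cite{RCBL,Shonan}. Improving on Markdahl, Thunberg and Gon\c{c}alves \cite{MTG}, McRae and Boumal \cite{MB} showed that the landscape is benign on every connected graph when $r\ge d+2$ and the data are exact. Criteria in terms of the condition number of a dual certificate appear in \cite{Ling23,REW,McRae,Ling26}. These landscape theorems concern $r>d$.

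\item \textit{The unlifted problem.} Sarlette and Sepulchre \cite{SS} treat the complete graph with exact data. Tron, Afsari and Vidal \cite{TAV} obtain almost global convergence on $\SO(3)$ by reshaping the loss. Power methods have been analyzed from a spectral initialization \cite{Boumal,ZB,Ling22,LYS} and, for $\Or(3)$ on the complete graph, from a random one \cite{GPM}.
\end{itemize}

We know of no earlier landscape theorem for \eqref{eq:ls} with $d\ge3$ on expanders or sparse random graphs. Our proofs use three existing ideas: the test directions of \cite{MTG,MB}, the local contraction behind power methods \cite{Boumal,LYS}, and the leave-one-out method of \cite{ZB}. When $r=d$, the test directions no longer force synchronization. The new step is to combine the weaker inequality they give with a constraint on the $2\times2$ blocks of a rotation. Together these place every second-order critical point in the region of contraction.

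Section~\ref{sec:prel} fixes notation, and Section~\ref{sec:main} states the deterministic results. Section~\ref{sec:app} applies them to \eqref{eq:ls} and to other manifolds. The proofs are in Section~\ref{sec:proofs}, with three lemmas deferred to the appendices. Section~\ref{sec:disc} lists what remains open.

\section{Preliminaries}\label{sec:prel}

\subsection{Graphs and Block Operators}
Fix positive weights $\pi_1,\dots,\pi_n$ with sum $1$. For families $X=(X_i)$, $X'=(X_i')$ of $d\times d$ matrices, put
\[
\overline X=\sum_i\pi_iX_i,\qquad \ip{X}{X'}=\sum_i\pi_i\Tr(X_i^TX'_i),\qquad \|X\|^2=\ip XX .
\]
We use the same notation for families of vectors and of complex numbers. The family $\one$ has every entry equal to $I$, and $XQ$ denotes $(X_iQ)$. The spectral norm of a matrix is $|\cdot|_{\op}$.

A \emph{block operator} acts by $(TX)_i=\sum_jT_{ij}X_j$ with $T_{ij}\in\R^{d\times d}$. Its operator norm is $\|T\|$. It is self-adjoint when $\pi_iT_{ij}=\pi_jT_{ji}^T$, and it always satisfies $T(XQ)=(TX)Q$. We identify a scalar $n\times n$ matrix with the block operator whose blocks are the corresponding multiples of $I$. The averaging operator $J$ has $J_{ij}=\pi_j$.

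A \emph{graph} $G$ consists of weights $w_{ij}=w_{ji}\ge0$, loops allowed, with positive degrees $w_i=\sum_jw_{ij}$. We set
\[
P_{ij}=w_{ij}/w_i,\qquad \pi_i=w_i\Big/\sum_jw_j,\qquad \alpha(G)=\|P-J\|.
\]
A \emph{vertex-weighted complete graph} has $w_{ij}=\pi_i\pi_j$ for all $i,j$, so that $P=J$.

\subsection{Second-Order Critical Points}
A point is \emph{second-order critical} for a maximization problem if, along every smooth feasible curve through it, the objective has zero first derivative and nonpositive second derivative. For minimization the sign is reversed. Every local optimum is second-order critical.

Let $T$ be self-adjoint and $f_T(R)=\ip R{TR}$ on $\SO(d)^n$. Put $S_i=R_i^T(TR)_i$. Expanding along $R_i\exp(t\Omega_i)$ shows that $R$ is second-order critical for maximizing $f_T$ exactly when all $S_i$ are symmetric and
\begin{equation}\label{eq:soc}
\ip U{TU}\le\sum_i\pi_i\Tr(\Omega_i^TS_i\Omega_i)\qquad\text{whenever } U_i=R_i\Omega_i,\ \Omega_i^T=-\Omega_i .
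\end{equation}
For a symmetric matrix $S$, let $\gamma(S)$ be the sum of its two smallest eigenvalues. Suppose $T=P+\Delta$. In \eqref{eq:soc}, take $\Omega$ supported at $i$, with $\Omega_i=vv'^T-v'v^T$ and $v,v'$ the two lowest orthonormal eigenvectors of $S_i$. Since $P_{ii}\ge0$, this gives
\begin{equation}\label{eq:site}
\gamma(S_i)\ge-2\|\Delta\|\qquad\text{for every } i.
\end{equation}

\subsection{Geometry of the Rotation Group}
Every real square matrix can be brought, by multiplying on both sides by rotations, to the form $\diag(m_1,\dots,m_d)$ with $m_1\ge\dots\ge m_{d-1}\ge|m_d|$. We call this the signed singular value decomposition. Define $\dist(X,X')=\min_{Q\in\Or(d)}\|X-X'Q\|$. If $R\in\SO(d)^n$ and $\overline R$ has signed singular values $m_k$, then $|m_k|\le1$ and
\begin{equation}\label{eq:dist}
V(R):=\|R-\one\overline R\|^2=\sum_k(1-m_k^2),\qquad \dist(R,\one)^2=2\sum_k(1-|m_k|)\le2V(R).
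\end{equation}
The next two lemmas are proved in Appendix~\ref{app:rot}.

\begin{lemma}\label{lem:growth}
For $S$ symmetric and $O\in\SO(d)$, we have $\Tr(S(I-O))\ge\frac14\gamma(S)\,|I-O|^2$.
\end{lemma}

A real $2\times2$ matrix $D$ acts on $\mathbb C$ as $\xi\mapsto z\xi+\zeta\xi^*$ for unique $z,\zeta\in\mathbb C$, where $\xi^*$ is the complex conjugate. Its singular values are $|z|+|\zeta|$ and $\bigl||z|-|\zeta|\bigr|$. Also $\det D=|z|^2-|\zeta|^2$ and $|D|^2=2|z|^2+2|\zeta|^2$.

\begin{lemma}\label{lem:block}
Let $O\in\SO(d)$, and let $z,\zeta$ describe its lower right $2\times2$ block. Then
\[
2|\zeta|\le2(1-|z|)\le\sum_{k\le d-2}(1-O_{kk}).
\]
\end{lemma}

\section{Problem Statement and Main Results}\label{sec:main}
Section~\ref{sec:anch} reduces \eqref{eq:ls}, anchors included, to the following problem, in which the truth is $\one$.

\begin{problem}\label{prob}
Let $d\ge2$, let $G$ be a graph, and let $\Delta$ be a self-adjoint block operator. Maximize $f_{P+\Delta}$ over $\SO(d)^n$.
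\end{problem}

\subsection{Assumptions}
\begin{assumption}\label{as:graph}
The graph satisfies $\alpha:=\alpha(G)\le1/25$.
\end{assumption}
\begin{assumption}\label{as:noise}
The numbers $\delta:=\|\Delta\|$ and $b:=\|\Delta\one\|$ satisfy $d(\delta+b)\le10^{-3}$.
\end{assumption}
The degrees of $G$ may be very unequal. Exact measurements correspond to $\Delta=0$.

\subsection{The Landscape on the Rotation Group}
\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:graph} and~\ref{as:noise}, every second-order critical point $R$ of Problem~\ref{prob} satisfies
\[
\min_{Q\in\SO(d)}\|R-\one Q\|\le3b .
\]
In particular, if $\Delta\one=0$, the second-order critical points are exactly the constant families, and these are the global maximizers.
\end{theorem}

The dimension enters Assumption~\ref{as:noise} but not Assumption~\ref{as:graph}. The next theorem shows that this difference is real. We state it in the form used for lifted problems in \cite{Ling23,Ling26}, viewing $R$ as an $nd\times d$ matrix.

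\begin{theorem}\label{thm:cond}
Let $L$ be a positive semidefinite $nd\times nd$ matrix whose kernel is the column space of some $\widehat R\in\SO(d)^n$. Let $\kappa(L)$ be the ratio of its largest and smallest positive eigenvalues.
\begin{itemize}
\item[(a)] If $\kappa(L)\le1+1/(500d)$, every second-order critical point for minimizing $\Tr(R^TLR)$ over $\SO(d)^n$ equals $\widehat RQ$ for some $Q\in\SO(d)$.
\item[(b)] For every $d\ge5$ there is such an $L$, with $n=d$ and $\kappa(L)=1+4/(d-4)$, for which a non-global local minimum exists.
\end{itemize}
\end{theorem}

\subsection{The Landscape on Homogeneous Spaces}
Let $\M$ be the orbit of a unit vector under a compact subgroup of $\Or(N)$. After scaling, every compact matrix group is such an orbit. Call a graph \emph{$\M$-benign} if every second-order critical point for maximizing $\ip x{Px}$ over $\M^n$ is a constant family.

\begin{theorem}\label{thm:transfer}
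The following are equivalent.
\begin{itemize}
\item[(i)] Every vertex-weighted complete graph is $\M$-benign.
\item[(ii)] There is $\alpha_\M>0$ such that every graph with $\alpha(G)\le\alpha_\M$ is $\M$-benign.
\end{itemize}
Both hold if, for every linear function on $\R^N$, each second-order critical point for its maximization over $\M$ is a global maximizer.
\end{theorem}

The proof is by compactness and gives no value for $\alpha_\M$. In particular, it does not give the uniformity in $d$ of Theorem~\ref{thm:main}.

\section{Applications}\label{sec:app}

\subsection{Anchored Synchronization}\label{sec:anch}
Substitute $Z_iR_i$ for $R_i$ in \eqref{eq:ls}, and fix any $\mu>0$. Up to an additive constant and a negative factor, the loss becomes $f_{P+\Delta}$ with
\begin{equation}\label{eq:Delta}
\Delta_{ij}=P_{ij}\bigl(\mu^{-1}Z_i^TY_{ij}Z_j-I\bigr)\quad(i\ne j),\qquad\Delta_{ii}=0 .
\end{equation}
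The constraints become $R_i=I$ for $i\in\A$.

Anchors are removed by \emph{merging}. Let $\mathcal F_\A$ be the set of $R\in\SO(d)^n$ that are constant on $\A$. If $\A\neq\emptyset$, the map $(R,Q)\mapsto RQ$ is a diffeomorphism from the anchored feasible set times $\SO(d)$ onto $\mathcal F_\A$, and $f_T(RQ)=f_T(R)$. So an anchored second-order critical point is second-order critical on $\mathcal F_\A$.

Now regard $\A$ as one vertex of weight $\sum_{i\in\A}\pi_i$. This replaces each operator by its compression to the families that are constant on $\A$; the orthogonal projection onto these averages over $\A$. The operators $P$ and $J$ become the random walk and the averaging operator of the merged graph. None of $\alpha$, $\delta$, $b$ increases. Theorem~\ref{thm:main} therefore applies with any set of anchors.

\begin{corollary}\label{cor:exact}
Let $d\ge2$ and $\alpha(G)\le1/25$. Suppose either that $Y_{ij}=Z_iZ_j^T$, or that the $Y_{ij}$ are random rotations with $\E Y_{ij}=\mu Z_iZ_j^T$, $\mu>0$, and the loss in \eqref{eq:ls} is replaced by its expectation. Then the second-order critical points are exactly the families $ZQ$ with $Q\in\SO(d)$, where $Q=I$ if $\A\neq\emptyset$. Riemannian gradient flow converges to one of them from almost every feasible initial point.
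\end{corollary}
\begin{proof}
In both cases the objective reduces to $f_P$. The gradient flow of an analytic function on a compact analytic manifold converges to a critical point \cite{Loj}. The initial points whose limit is not second-order critical form a null set \cite[Lemma A.1]{GLPR}.
\end{proof}

The second case contains the expected loss under the isotropic Langevin noise used in \cite{KL}.

\begin{corollary}\label{cor:er}
For any sequence $p=p(n)$, with probability tending to one, $G(n,p)$ is either disconnected or satisfies the conclusion of Corollary~\ref{cor:exact} for all $d$ and all $\A$. For fixed $k\ge2500$, a uniformly random $k$-regular graph satisfies that conclusion with probability tending to one.
\end{corollary}
\begin{proof}
If $p\le\frac34\log n/n$, the graph is disconnected with high probability. If $p\ge\frac34\log n/n$, its giant component has $\alpha=O((np)^{-1/2})$ with high probability \cite[Theorem 1.1]{HKP}. A random $k$-regular graph has $\alpha\le2\sqrt{k-1}/k+o(1)$ with high probability \cite{Friedman}, and $2\sqrt{k-1}/k<1/25$ for $k\ge2500$.
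\end{proof}

With at most one anchor, a disconnected graph does not determine the truth even up to a global rotation. So the first statement cannot be improved.

\subsection{Noisy Measurements}
Since $b\le\sqrt d\,\delta$, Theorem~\ref{thm:main} gives the following bound for arbitrary noise.

\begin{corollary}\label{cor:approx}
Let $\alpha(G)\le1/25$, and suppose that for some $\mu>0$ the operator \eqref{eq:Delta} has $\|\Delta\|\le d^{-3/2}/2000$. Then every second-order critical point $R$ of \eqref{eq:ls} satisfies
$\min_{Q\in\SO(d)}\|R-ZQ\|\le3\|\Delta\one\|\le3\sqrt d\,\|\Delta\|$.
\end{corollary}

For random noise on a random graph we obtain uniqueness.

\begin{theorem}\label{thm:random}
Let $G=G(n,p)$ with $n\ge2$ and unit weights, let $d\ge2$, and fix $Z$ and $\A$. For $i<j$ let $Y_{ij}=W_{ij}Z_iZ_j^T$, where the $W_{ij}\in\SO(d)$ are independent of each other and of $G$, and $\E W_{ij}=\mu I$ with $\mu>0$. There is an absolute constant $c>0$ such that, with probability at least
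\[
1-4dn^2\exp\bigl(-c\,np\mu^2/d^2\bigr),
\]
every second-order critical point of \eqref{eq:ls} is a global minimizer. This minimizer is unique if $\A\ne\emptyset$, and unique up to a global rotation otherwise.
\end{theorem}

Thus $np\mu^2\ge Cd^2\log(nd)$ suffices. For fixed $d$ and $\mu$, this is within a constant factor of the connectivity threshold. Individual measurements may be very poor. For example, each may be replaced by a uniformly random rotation with probability $1-\mu$, where $\mu$ tends to zero.

\subsection{Other Groups and Manifolds}
The last condition of Theorem~\ref{thm:transfer} holds for the classical manifolds. On the Stiefel manifold of $r$-frames in $\R^k$ with $r<k$, and on $\mathrm U(k)$, a second-order critical point $X$ of $\re\Tr(H^*X)$ has $H=XS$ with $S\succeq0$, and so is a global maximizer. On a Grassmannian of projection matrices, with $H$ symmetric, such a point projects onto leading eigenvectors of $H$. Strong enough expanders are therefore benign on all these manifolds. By the proof of Corollary~\ref{cor:er}, the probability that $G(n,p)$ is connected but not benign on a given one of them tends to zero.

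In contrast, no graph with two or more vertices is benign for $\mathrm{SU}(k)$ with $k\ge5$. Indeed $e^{2\pi\mathrm i/k}I$ is a local maximum of $\re\Tr$, so placing one vertex there and all others at $I$ gives a non-constant local maximum. This group is simply connected and $\SO(d)$ is not. On expanders, then, simple connectivity is neither necessary nor sufficient.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main} (Rotation Group)}
Let $T=P+\Delta$, let $R$ be second-order critical, and put $M=\overline R$. For rotations $O,O'$, replacing $R_i$ by $OR_iO'$ and $\Delta_{ij}$ by $O\Delta_{ij}O^T$ preserves the hypotheses and the conclusion. So we may assume $M=\diag(m_1,\dots,m_d)$ with $m_1\ge\dots\ge m_{d-1}\ge|m_d|$. Put $V=V(R)$ and
\[
g=\frac{m_{d-1}+m_d}2,\qquad y=\frac{m_{d-1}-m_d}2,\qquad\sigma=\sum_{k\le d-2}(1-m_k).
\]
These numbers are nonnegative. The main task is to show that $g>1/10$.

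\medskip\noindent\textit{Step 1: an averaged second-order inequality.}
For a matrix $E$, take $\Omega_i=R_i^TE-E^TR_i$ in \eqref{eq:soc}, so that $U_i=E-R_iE^TR_i$. Let $E$ run over the $d^2$ matrix units. Write
\[
u_{ij}=\tfrac12|R_i-R_j|^2=d-\Tr(R_i^TR_j),\qquad\tau_{ij}(T)=\Tr(R_i^TT_{ij}R_j).
\]
The identities $\sum_EEKE^T=(\Tr K)I$ and $\sum_EEKE=K^T$ give
\[
\sum_E\Omega_i\Omega_i^T=2(d-1)I,\qquad\sum_E\Tr(U_i^TT_{ij}U_j)=(d-2)\Tr T_{ij}+(d-u_{ij})\tau_{ij}(T).
\]
Since $\Tr S_i=\sum_j\tau_{ij}(T)$, summing \eqref{eq:soc} over $E$ yields
\begin{equation}\label{eq:Phi}
\Phi(T):=\sum_{i,j}\pi_i\Bigl[(d-2)\bigl(\tau_{ij}(T)-\Tr T_{ij}\bigr)+u_{ij}\tau_{ij}(T)\Bigr]\ge0 .
\end{equation}
With $R$ fixed, $\Phi$ is linear in $T$. As $\tau_{ij}(P)=P_{ij}(d-u_{ij})$, the dimension cancels in $\Phi(P)$:
\begin{equation}\label{eq:PhiP}
\Phi(P)=2\mathcal U_1-\mathcal U_2,\qquad\text{where }\ \mathcal U_k=\sum_{i,j}\pi_iP_{ij}u_{ij}^k .
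\end{equation}

To bound $\Phi(\Delta)$, put $X_i=R_i-M$ and $a_i=|X_i|^2\le4d$. Then $\overline a=V$ and $u_{ij}=\frac12(a_i+a_j)-\Tr(X_i^TX_j)$. Let $X^{kl}$ be the scalar family of $(k,l)$ entries of $X$. Since $\pi_i\tau_{ij}(\Delta)$ is symmetric in $i,j$,
\[
\Phi(\Delta)=(d-2)\bigl(\ip R{\Delta R}-\ip\one{\Delta\one}\bigr)+\ip{aR}{\Delta R}-\sum_{k,l}\ip{X^{kl}R}{\Delta(X^{kl}R)} ,
\]
where products of families are taken vertex by vertex. By \eqref{eq:dist}, some $Q\in\Or(d)$ has $\|R-\one Q\|\le\sqrt{2V}$. Expanding about $\one Q$ gives
\[
|\ip R{\Delta R}-\ip\one{\Delta\one}|\le2b\sqrt{2V}+2\delta V,\qquad\|\Delta R\|\le b+\delta\sqrt{2V}.
\]
Also $\|aR\|\le2d\sqrt V$ and $\sum_{k,l}\|X^{kl}R\|^2=dV$. Hence
\begin{equation}\label{eq:PhiD}
|\Phi(\Delta)|\le(3+2\sqrt2)\,d\delta V+(2+2\sqrt2)\,db\sqrt V\le6d\bigl(\delta V+b\sqrt V\bigr).
\end{equation}

\medskip\noindent\textit{Step 2: the bound $g>1/10$.}
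Let $z_i,\zeta_i$ describe the lower right $2\times2$ block of $R_i$, and put $q_i=|z_i|^2\le1$. The averages of $z$ and $\zeta$ are $g$ and $y$. Averaging Lemma~\ref{lem:block}, and using $1-q_i\le2(1-|z_i|)$, we get
\begin{equation}\label{eq:qy}
2y\le\sigma,\qquad1-\overline q\le\sigma .
\end{equation}
For $k\le d-2$ we have $m_k\ge m_{d-1}\ge y$. Therefore
\begin{equation}\label{eq:V}
V\ge\sigma(1+y)+2-2g^2-2y^2\ge2-2g^2+\sigma .
\end{equation}

Suppose that $g\le1/10$. Then $V\ge1$, so \eqref{eq:PhiD} and Assumption~\ref{as:noise} give $|\Phi(\Delta)|\le0.006V$. Moreover $\mathcal U_1=V-\ip X{(P-J)X}\ge0.96V$. The weights $\pi_iP_{ij}$ form a probability distribution, so Jensen's inequality, \eqref{eq:Phi} and \eqref{eq:PhiP} give $\mathcal U_1^2\le\mathcal U_2\le2.01\,\mathcal U_1$. Thus $\mathcal U_1\le2.01$, and with \eqref{eq:V},
\begin{equation}\label{eq:upper}
\mathcal U_2\le2.01^2<4.05,\qquad\sigma\le\frac{2.01}{0.96}-1.98<0.114 .
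\end{equation}

We now bound $\mathcal U_2$ from below. We have $u_{ij}\ge|z_i-z_j|^2$. Expanding the fourth power gives
\[
\mathcal U_2\ge\sum_{i,j}\pi_iP_{ij}|z_i-z_j|^4=2\|q\|^2+4\ip q{Pq}+2\ip{z^2}{Pz^2}-8\re\ip{qz}{Pz}.
\]
Write $P=J+(P-J)$, and use $|z_i|\le1$ and \eqref{eq:qy}. This gives
\begin{align*}
2\|q\|^2+4\ip q{Pq}&\ge6\,\overline q^{\,2}+(2-4\alpha)\|q-\overline q\|^2\ge6(1-\sigma)^2,\\
\ip{z^2}{Pz^2}&\ge-\alpha,\\
\re\ip{qz}{Pz}&\le g\,\Bigl|\sum_i\pi_iq_iz_i\Bigr|+\alpha\le g(g+1-\overline q)+\alpha\le g(g+\sigma)+\alpha .
\end{align*}
Consequently
\[
\mathcal U_2\ge6(1-\sigma)^2-10\alpha-8g(g+\sigma)\ge6(0.886)^2-0.4-0.8(0.214)>4.13 .
\]
This contradicts \eqref{eq:upper}. Hence $g>1/10$.

\medskip\noindent\textit{Step 3: contraction.}
Let $e=\|R-\one\|$. By \eqref{eq:site} and Lemma~\ref{lem:growth},
\[
\ip{TR}{R-\one}=\sum_i\pi_i\Tr\bigl(S_i(I-R_i^T)\bigr)\ge-\tfrac12\delta e^2 .
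\]
On the other hand, $TR=\one M+(P-J+\Delta)(R-\one)+\Delta\one$. Since $\gamma(M)=2g$, Lemma~\ref{lem:growth} gives $\ip{\one M}{R-\one}\le-ge^2/2$. So $\ip{TR}{R-\one}\le(-g/2+\alpha+\delta)e^2+be$, and
\begin{equation}\label{eq:contract}
\bigl(g/2-\alpha-3\delta/2\bigr)\,e\le b .
\end{equation}
As $d\ge2$, both $\delta$ and $b$ are at most $5\cdot10^{-4}$. By Step 2 the coefficient in \eqref{eq:contract} exceeds $0.009$, so $e\le0.06$. Now $e^2=2\sum_k(1-m_k)\ge4(1-g)$ gives $g\ge0.99$. The coefficient in \eqref{eq:contract} therefore exceeds $1/3$, and $e\le3b$.

If $b=0$, all second-order critical points are constant. A global maximizer is one of them, and $f_T$ takes the same value at all constant families. \qed

\subsection{Proof of Theorem~\ref{thm:cond} (Condition Number)}
Use uniform weights $\pi_i=1/n$.

\textit{Part (a).} Scale $L$ so that its positive eigenvalues lie in $[1-\delta,1+\delta]$, where $\delta=(\kappa-1)/(\kappa+1)\le1/(1000d)$. Let $D$ be block diagonal with blocks $\widehat R_i$. The kernel of $D^TLD$ consists of the constant families. So $I-D^TLD=J+\Delta$ with $\Delta\one=0$ and $\|\Delta\|\le\delta$. Apply Theorem~\ref{thm:main} with $P=J$ to $D^TR$.

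\textit{Part (b).} Let $n=d$, $\theta=4/d$ and $m=1-2/d$. Let $\rho_i=I-2e_ie_i^T$ be the coordinate reflections. Then $\overline\rho=mI$, and $X_i=\rho_i-mI$ satisfies $\overline{X^TX}=(1-m^2)I$. The block operator
\[
\Pi U=(1-m^2)^{-1}X\,\overline{X^TU}
\]
is an orthogonal projection with $\Pi J=0$. Put $T=J+\theta\Pi$. Then $I-T$ has eigenvalues $0$, $1-\theta$ and $1$, and its kernel consists of the constant families.

We claim that $\rho$ is a local maximizer of $f_T$ on $\Or(d)^n$. We have $T\rho=m\one+\theta X$, so $S_i=(1-\theta)m\rho_i+\theta I$. This is symmetric, so $\rho$ is critical. A skew matrix $\Omega_i$ satisfies $2|\Omega_ie_i|^2\le|\Omega_i|^2$. Hence
\[
\Tr(\Omega_i^TS_i\Omega_i)=\theta|\Omega_i|^2+(1-\theta)m\bigl(|\Omega_i|^2-2|\Omega_ie_i|^2\bigr)\ge\theta|\Omega_i|^2 .
\]
Suppose $\overline\Omega=0$ and $\Omega\ne0$, and let $U_i=\rho_i\Omega_i$. Then $\overline U=-\frac2d\sum_ie_ie_i^T\Omega_i$, so $|\overline U|^2\le\frac2d\|\Omega\|^2$. Also $\overline{X^TU}=-m\overline U$. Therefore
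\[
\ip U{TU}=\Bigl(1+\frac{\theta m^2}{1-m^2}\Bigr)|\overline U|^2\le\Bigl(1+\frac{(d-2)^2}{d(d-1)}\Bigr)\frac2d\,\|\Omega\|^2<\theta\|\Omega\|^2 .
\]
So the Hessian is negative definite on a complement of the tangent space to the orbit $\rho\,\SO(d)$. Since $f_T$ is invariant under right multiplication, the claim follows.

Fix a reflection $F$, and let $L$ have blocks $F(I-T)_{ij}F$. Its kernel is the column space of $\one$, and $\kappa(L)=1/(1-\theta)=1+4/(d-4)$. The family $(F\rho_i)\in\SO(d)^n$ is a local minimizer of $\Tr(R^TLR)$. It is not constant, so its value is positive. \qed

\subsection{Proof of Theorem~\ref{thm:transfer} (Homogeneous Spaces)}
Write $\ell_h(x)=h\cdot x$ on $\M$. Let $\Pi_x$ be the orthogonal projection onto $T_x\M$. Let $H_x(h)$ be minus the Riemannian Hessian of $\ell_h$ at $x$; it is linear in $h$ and continuous in $x$. A family $x\in\M^n$, with $h=Px$, is second-order critical exactly when
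\begin{equation}\label{eq:socM}
\Pi_{x_i}h_i=0\ \text{ for all } i,\qquad\ip U{PU}\le\sum_i\pi_i\,U_i\cdot H_{x_i}(h_i)U_i\ \text{ for all } U_i\in T_{x_i}\M .
\end{equation}
Since $P_{ii}\ge0$, each $x_i$ is then second-order critical for $\ell_{h_i}$.

Clearly (ii) implies (i). The condition on linear functions implies (i) by the following argument, in the spirit of \cite{SS}. Let $P=J$ and $m=\overline x$. Freezing the other vertices shows that $x_i$ is second-order critical for $\ell_{m-\pi_ix_i}$, and hence maximizes it. So $(m-\pi_ix_i)\cdot(x_i-x_j)\ge0$. Adding the same inequality with $i,j$ exchanged gives $(\pi_i+\pi_j)(1-x_i\cdot x_j)\le0$, so $x_i=x_j$.

It remains to deduce (ii) from (i).

\medskip\noindent\textit{Step 1: no spurious point is nearly constant.}
Let $y\in\M$, and let $x$ be second-order critical for $\ell_y$. Any smooth curve through $y$ is locally of the form $O(t)y$ with $O(t)$ in the group, and $x(t)\cdot O(t)y=\ell_y(O(t)^{-1}x(t))$. So $(x,y)$ is second-order critical on the complete graph with two vertices, and (i) gives $x=y$.

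Next, there is a constant $C$ such that
\begin{equation}\label{eq:lip}
|x-y|\le C|h-y|\qquad\text{whenever $y\in\M$ and $x$ is second-order critical for $\ell_h$.}
\end{equation}
Otherwise there are sequences with $|h_k-y|/|x_k-y|\to0$, where $y$ can be fixed by homogeneity. Then $h_k\to y$. Every limit point of $x_k$ is second-order critical for $\ell_y$, so $x_k\to y$. But $\Pi_{x_k}(y-x_k)=\Pi_{x_k}(y-h_k)$, and the left side has length $(1-o(1))|y-x_k|$. This is a contradiction.

Now let $x\in\M^n$ be second-order critical on a graph with $\alpha\le1/(2C)$. Let $m=\overline x$, let $y$ maximize $\ell_m$, and let $e=\|x-y\|$. Since $\M$ is a compact submanifold, $|(I-\Pi_y)(x'-y)|\le C'|x'-y|^2$ for all $x',y\in\M$ and some $C'>0$. As $\Pi_y(m-y)=0$, averaging gives $|m-y|\le C'e^2$. We have $Px-y=(P-J)(x-y)+(m-y)$, so \eqref{eq:lip} yields $e\le C(\alpha e+C'e^2)$. If $x$ is not constant, then $e\ge e_0:=1/(2CC')$, that is,
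\begin{equation}\label{eq:gap}
\max_\M\ell_m\le1-e_0^2/2 .
\end{equation}

\medskip\noindent\textit{Step 2: passing to a limit.}
Suppose (ii) fails. Take non-constant second-order critical points on graphs with $\alpha\to0$. Along a subsequence, the measures $\sum_i\pi_i\delta_{x_i}$ converge weakly to a probability measure $\nu$ on $\M$. Its mean $m$ satisfies \eqref{eq:gap}, so $m\notin\M$. Write $H_x=H_x(m)$.

Because $\|Px-\overline x\|\le\alpha$, conditions \eqref{eq:socM} pass to the limit. They give $\Pi_xm=0$ for $\nu$-almost every $x$, and
\begin{equation}\label{eq:mf}
\Bigl|\int U\,d\nu\Bigr|^2\le\int U\cdot H_xU\,d\nu
\end{equation}
for every continuous tangent field $U$. By density, \eqref{eq:mf} holds for all tangent fields in $L^2(\nu)$. In particular $H_x\succeq0$ almost everywhere.

For a unit vector $v$ and $\varepsilon>0$, take $U(x)=(H_x+\varepsilon)^{-1}\Pi_xv$ and put $s=\int v\cdot U\,d\nu$. Then \eqref{eq:mf} gives $s^2\le s$, so $s\le1$. Let $\varepsilon\downarrow0$. By monotone convergence, $H_x$ is positive definite almost everywhere and
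\[
\Sigma:=\int\Pi_xH_x^{-1}\Pi_x\,d\nu\preceq I .
\]

\medskip\noindent\textit{Step 3: returning to a finite graph.}
The mean of an integrable map into a finite-dimensional space is a convex combination of finitely many of its values on any prescribed set of full measure \cite{Richter}. So there are positive weights $\pi_i$ with sum $1$, and points $x_i$ with $\Pi_{x_i}m=0$ and $H_{x_i}\succ0$, such that
\[
\sum_i\pi_ix_i=m,\qquad\sum_i\pi_i\Pi_{x_i}H_{x_i}^{-1}\Pi_{x_i}=\Sigma .
\]
For tangent vectors $U_i$ and a unit vector $v$, the Cauchy--Schwarz inequality gives
\[
(v\cdot\overline U)^2\le(v\cdot\Sigma v)\sum_i\pi_i\,U_i\cdot H_{x_i}U_i\le\sum_i\pi_i\,U_i\cdot H_{x_i}U_i .
\]
Thus \eqref{eq:socM} holds with $P=J$. The family $(x_i)$ is not constant, since $m\notin\M$. This contradicts (i). \qed

\subsection{Proof of Theorem~\ref{thm:random} (Random Noise)}
Put $\eta=1/(16000d)$. The following deterministic lemma is proved in Appendix~\ref{app:cert}.

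\begin{lemma}\label{lem:cert}
Let $B$ be self-adjoint with $\|B\|\le\eta$, and let $\widehat R$ maximize $f=f_{J+B}$ over $\mathcal F_\A$. Suppose $|(B\widehat R)_i|_\op\le2\eta$ for all $i$. Then every second-order critical point of $f$ on $\mathcal F_\A$ lies in $\widehat R\,\SO(d)$, and
\[
f(\widehat R)-f(R)\ge0.49\dist(R,\widehat R)^2\qquad\text{for all } R\in\mathcal F_\A .
\]
\end{lemma}

Use the uniform weights $\pi_i=1/n$. After the substitution of Section~\ref{sec:anch}, problem \eqref{eq:ls} amounts to maximizing $f_{J+B}$ over $\mathcal F_\A$, where
\[
B_{ij}=\frac{w_{ij}}{np\mu}Z_i^TY_{ij}Z_j-\frac1nI\quad(i\neq j),\qquad B_{ii}=0 .
\]
The blocks with $i<j$ are independent and centered. Put $s=np\mu^2$. Since $\mu\le1$, we have $|B_{ij}|_\op\le2/s$, and both $\E B_{ij}B_{ij}^T$ and $\E B_{ij}^TB_{ij}$ are at most $I/(ns)$.

We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}. Let $N_k$ be independent centered $r\times r$ matrices with $|N_k|_\op\le K$, such that $\sum\E N_kN_k^T$ and $\sum\E N_k^TN_k$ have norm at most $v$. Then $|\sum N_k|_\op\ge t$ has probability at most $2r\exp(-t^2/(2v+2Kt/3))$. With $K=2/s$ and $v=1/s$, this gives, for every fixed $R\in\SO(d)^n$,
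\begin{equation}\label{eq:tails}
\mathbb P(\|B\|>\eta)\le2nd\,e^{-\eta^2s/3},\qquad\mathbb P(|(BR)_i|_\op>\eta)\le2d\,e^{-\eta^2s/3}.
\end{equation}

Let $B^{(i)}$ be $B$ with block row and column $i$ set to zero. For $k=0,\dots,n$, let $R^k$ and $R^{k,i}$ be maximizers over $\mathcal F_\A$ for the operators $J+\frac knB$ and $J+\frac knB^{(i)}$. Choose each as a measurable function of its operator, with $R^0=R^{0,i}=\one$. Then $R^{k,i}$ is independent of row $i$ of $B$. By \eqref{eq:tails}, outside an event of probability at most $4dn^2e^{-\eta^2s/3}$,
\begin{equation}\label{eq:event}
\|B\|\le\eta,\qquad|(BR^{k,i})_i|_\op\le\eta\quad\text{for all } k,i .
\end{equation}

Assume \eqref{eq:event}. We prove by induction on $k$ that $|(BR^k)_i|_\op\le2\eta$ for all $i$. The case $k=0$ is part of \eqref{eq:event}. Suppose the claim holds for some $k<n$, so that Lemma~\ref{lem:cert} applies to $\frac knB$.

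Let $\Gamma$ be self-adjoint with $\|\Gamma\|\le2\eta$, and let $R'$ be a maximizer for $J+\frac knB+\Gamma$. With $e=\dist(R',R^k)$, the lemma and the optimality of $R'$ give
\[
0.49e^2\le\ip{R'}{\Gamma R'}-\ip{R^k}{\Gamma R^k}\le2e\|\Gamma R^k\|+2\eta e^2 .
\]
Hence $e\le5\|\Gamma R^k\|$. We apply this twice.

For $R'=R^{k+1}$, we have $\Gamma=B/n$ and $\|\Gamma R^k\|\le\eta\sqrt d/n$.

For $R'=R^{k+1,i}$, we have
\[
\Gamma=\tfrac{k+1}nB^{(i)}-\tfrac knB=\tfrac1nB-\tfrac{k+1}n\bigl(B-B^{(i)}\bigr),\qquad\|\Gamma\|\le2\eta .
\]
The family $(B-B^{(i)})R^k$ has entry $(BR^k)_i$ at $i$, of squared Frobenius norm at most $4\eta^2d$. Its other entries are $B_{ji}R^k_i$, and $\sum_j|B_{ji}R_i^k|^2\le\eta^2d$. So $\|\Gamma R^k\|\le4\eta\sqrt{d/n}$.

It follows that $\dist(R^{k+1},R^{k+1,i})\le25\eta\sqrt{d/n}$. Every family $X$ satisfies $|(BX)_i|\le\sqrt n\,\eta\|X\|$, and $|(BX)_i|_\op$ is unchanged when $X$ is multiplied on the right by an orthogonal matrix. Therefore
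\[
|(BR^{k+1})_i|_\op\le\eta+25\eta^2\sqrt d\le2\eta .
\]
This completes the induction. Lemma~\ref{lem:cert} at $k=n$ proves the theorem, with $c=1/(3\cdot16000^2)$. \qed

\section{Discussion and Final Remarks}\label{sec:disc}
Spectral expansion of the measurement graph removes the spurious minima that the topology of $\SO(d)$ creates on cycles. This is the role that lifting plays in earlier work. For exact data, the expansion needed does not grow with the dimension.

We have not optimized the constants, and they are too small to certify the particular instance with $n=100$ in \cite{KL}. Our results concern the landscape and the gradient flow. They give no convergence rate, and they do not prove convergence of the stochastic primal-dual iteration itself. It would be interesting to find the best constant in Assumption~\ref{as:graph}, and the smallest degree for which random regular graphs are benign on $\SO(3)$. The example in Theorem~\ref{thm:cond}(b) is adversarial, so it also remains open whether the factor $d^2$ in Theorem~\ref{thm:random} is needed for random noise.

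\appendix
\section{Proofs of Lemmas~\ref{lem:growth} and~\ref{lem:block}}\label{app:rot}
\begin{proof}[Proof of Lemma~\ref{lem:growth}]
The eigenvalue $-1$ of $O$ has even multiplicity. So $I-(O+O^T)/2=\sum_k(1-\cos\theta_k)\Pi_k$, where the $\Pi_k$ are orthogonal projections of rank two. Now $\Tr(S\Pi_k)\ge\gamma(S)$, and $|I-O|^2=4\sum_k(1-\cos\theta_k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
For $d=2$ we have $|z|=1$ and $\zeta=0$. Let $d\ge3$, and write $O=\left(\begin{smallmatrix}A&*\\C&D\end{smallmatrix}\right)$ with $D$ of size $2\times2$. Let $s_1\ge s_2$ be the singular values of $D$. The first inequality is $s_1\le1$.

Since $I-A^TA=C^TC$ and $I-DD^T=CC^T$, the singular values of $A$ and $D$ that differ from $1$ coincide, with multiplicity. So the singular values of $A$ sum to $d-4+s_1+s_2$, and the smallest is $s_2$. By Jacobi's identity for complementary minors, $\det A=\det D$.

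If $\det D\ge0$, then $\Tr A\le d-4+s_1+s_2=d-4+2|z|$. Suppose $\det D<0$. The trace of a matrix is at most the sum of its signed singular values. This is trivial in size one and follows from Lemma~\ref{lem:growth} otherwise. Hence $\Tr A\le d-4+s_1-s_2=d-4+2|z|$. In both cases $\Tr(I-A)\ge2-2|z|$.
\end{proof}

\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}
Merging the anchors replaces the matrices $(B\widehat R)_i$, $i\in\A$, by their average, and so preserves the hypotheses. We may therefore assume that $\mathcal F_\A=\SO(d)^n$, with general weights $\pi$.

Let $M$ be the average of $\widehat R$, let $V=V(\widehat R)$, and let $Q\in\Or(d)$ be a polar factor of $M$. Then $\|\widehat R-\one Q\|\le\sqrt{2V}$. From $f(\widehat R)\ge f(\one)=f(\one Q)$ we get
\[
V\le\ip{\widehat R-\one Q}{B(\widehat R+\one Q)}\le2\eta\sqrt{2dV}.
\]
So $V\le8\eta^2d\le\eta$. An orthogonal matrix of determinant $-1$ is at distance at least $2$ from $\SO(d)$, so $Q\in\SO(d)$. Replacing $\widehat R$ by $\widehat RQ^T$, we may assume that $M$ is symmetric with eigenvalues in $[1-\eta,1]$.

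Now $\widehat R_iS_i=M+(B\widehat R)_i$ is within $3\eta$ of $I$ in spectral norm. Thus the symmetric matrix $S_i$ has positive determinant, and its eigenvalues have modulus in $[1-3\eta,1+3\eta]$. By \eqref{eq:site} at most one eigenvalue is negative, so none is. Hence
\[
|S_i-I|_\op\le3\eta,\qquad|\widehat R_i-I|_\op\le6\eta .
\]

Let $D$ and $S$ be block diagonal with blocks $\widehat R_i$ and $S_i$. Define the self-adjoint operator
\[
\Delta=D^T(J+B)D+(I-S)-J .
\]
Since $D^T(J+B)D\one=S\one$, we have $\Delta\one=0$. Also $\|\Delta\|\le12\eta+\eta+3\eta=10^{-3}/d$. The quantity $\ip R{(I-S)R}$ is constant on $\SO(d)^n$, so $f_{J+\Delta}(R)$ and $f(DR)$ differ by a constant. Theorem~\ref{thm:main} with $P=J$ gives the first claim.

For the second, put $X=R-\one\overline R$. By \eqref{eq:dist},
\[
f(\widehat R)-f(DR)=V(R)-\ip X{\Delta X}\ge(1-16\eta)V(R)\ge0.49\dist(R,\one)^2 ,
\]
and $\dist(R,\one)=\dist(DR,\widehat R)$. \qed

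\end{document}
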